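# The Efficiency of Linear Minimax Estimators for the Case of a High Power Loss Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function $\theta$, known to lie in a closed, convex and symmetric set, is observed in Gaussian white noise of level $\sigma$. A linear functional of $\theta$ is to be estimated under the loss $|x|^p$. Let $G$ be the fraction of the linear minimax risk which non-linear estimators can save. Suppose that the modulus of continuity of the functional equals $A\varepsilon^r$ near zero, $0<r<1$, and let $p\to\infty$, $\sigma\sqrt p\to0$. We prove that all limit points of $pG$ lie between
$$\frac13\Big(\frac{r(1-r)}{2(1+r)}\Big)^3\qquad\text{and}\qquad\frac13\Big(\frac{r}{1+r}\Big)^3 .$$
Both constants are sharp for every $r$. Ellipsoids attain the upper one. Trend classes of Legostaeva–Shiryaev type and Hölder balls of order at most one attain the lower one. In particular, $G\sim1/(10125\,p)$ for the initial value of a Lipschitz function.

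## 1 Introduction

Suppose that we observe
$$dY(t)=\theta(t)\,dt+\sigma\,dW(t),\qquad 0\le t\le1, \tag{1.1}$$
where $W$ is a Wiener process and $\theta$ belongs to a closed, convex, symmetric set $\Theta\subset L_2[0,1]$. For a linear functional $L$ and $p>2$ put
$$R_L=\inf_{m\in L_2}\sup_{\theta\in\Theta}E_\theta|\langle m,Y\rangle-L(\theta)|^p,\qquad R_N=\inf_{T}\sup_{\theta\in\Theta}E_\theta|T-L(\theta)|^p,\qquad G=1-\frac{R_N}{R_L}.$$
Here $\langle m,Y\rangle=\int m\,dY$, and $T$ runs through all estimators.

For $p=4$, Helmes and Srinivasan [6] determined $R_L$ and gave a bound $R_N\ge\kappa R_L$ with a positive constant $\kappa$. Their examples include ellipsoids and the trend problem of Legostaeva and Shiryaev [9]. We ask how far the linear estimators in such problems can be improved, and we answer this for high powers $p$.

The comparison of $R_L$ and $R_N$ for quadratic loss goes back to Ibragimov and Hasminskii [7]. Donoho and Liu [4] and Donoho [3] obtained $R_L\le1.25\,R_N$ from hardest one-dimensional subproblems. Sacks and Strawderman [11] showed that linear minimax estimates can be strictly improved. For other moments and a related error criterion see Foucart and Paouris [5]. On the logarithmic scale of large deviations, kernel estimators are optimal in pointwise problems; see Korostelev [8] and Puhalskii and Spokoiny [10]. For moments, that degree of accuracy corresponds to $(R_N/R_L)^{1/p}\to1$. To our knowledge, the size of the non-linear gain in these pointwise problems has not been determined.

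Our assumption is that the modulus of continuity of $L$ behaves like $\varepsilon^r$, $0<r<1$, in the sense of Condition (A) below. We show that $G$ is then of exact order $1/p$ as $p\to\infty$, and we find the smallest and the largest possible coefficient. The two types of examples mentioned above are the two extremes. For ellipsoids the hardest one-dimensional subproblem gives the correct coefficient. For the trend problem it overstates the possible gain by a factor of 216.

Section 2 collects the tools. In Section 3 we find the linear minimax estimator and expand the risk around it. Section 4 contains a lower bound for $R_N$ and a non-linear estimator. The main theorem is proved in Section 5. In Section 6 we show that it is sharp, and we add a numerical bound for the quartic trend problem.

## 2 Preliminaries and Notations

Let $L$ be linear on the span of $\Theta$ and not identically zero. Define
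$$\omega(\varepsilon)=\sup\{L(\theta):\theta\in\Theta,\ \|\theta\|\le\varepsilon\}.$$
We assume throughout that $\omega(0+)=0$. Then $\omega$ is finite, positive, non-decreasing and concave on $(0,\infty)$. Since $|L(\theta)-L(\theta')|\le2\omega(\|\theta-\theta'\|/2)$, the convex sets $\{\theta\in\Theta:L(\theta)\ge c\}$ are closed, hence weakly closed. So the supremum is attained.

Unless stated otherwise, limits refer to a sequence $p\to\infty$ with noise levels $\sigma=\sigma_p$, and inequalities are asserted for large $p$. Constants $C$ do not depend on $p$. The variable $Z$ is standard normal with density $\phi$, and $H(x)=x^3-3x$, so that $EH(Z)^2=6$.

**Condition (A).** There is $r\in(0,1)$ such that $\varepsilon_p:=\sigma\sqrt p\to0$ and
$$\omega(x\varepsilon_p)/\omega(\varepsilon_p)=x^r+O(p^{-2})$$
uniformly for $x$ in compact subsets of $(0,\infty)$.

**Remark 1.** If $\omega(\varepsilon)=A\varepsilon^r$ near zero, (A) says only that $\sigma\sqrt p\to0$. If $\omega$ is merely regularly varying at zero with index $r$, then $\omega(x\varepsilon)/\omega(\varepsilon)\to x^r$ locally uniformly. Hence there are numbers $\bar\sigma_p>0$ such that (A) holds whenever $\sigma_p\le\bar\sigma_p$.

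Comparison with difference quotients of step $1/p$ shows that under (A) all supergradients $\omega'$ satisfy, locally uniformly in $x$,
$$\varepsilon_p\,\omega'(x\varepsilon_p)/\omega(\varepsilon_p)=rx^{r-1}+O(1/p). \tag{2.1}$$

The first lemma is standard, cf. [3].

**Lemma 2.1** *Let $s>0$ be a supergradient of $\omega$ at $\varepsilon$, and let $\theta_\varepsilon$ attain $\omega(\varepsilon)$. Then $\|\theta_\varepsilon\|=\varepsilon$, and $m=s\theta_\varepsilon/\varepsilon$ satisfies*
$$|L(\theta)-\langle m,\theta\rangle|\le\omega(\varepsilon)-s\varepsilon\qquad\text{for all }\theta\in\Theta .$$

**Proof.** On $\Theta$ we have $L(\theta)-s\|\theta\|\le\omega(\varepsilon)-s\varepsilon$. Hence $\|\theta_\varepsilon\|=\varepsilon$, and $\theta_\varepsilon$ maximizes the left side. Differentiating along the segment from $\theta_\varepsilon$ to $\theta$ gives $L(\theta-\theta_\varepsilon)\le\langle m,\theta-\theta_\varepsilon\rangle$. Now use the symmetry of $\Theta$. $\diamond$

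**Lemma 2.2** *Let $a,s>0$ depend on $p$ in such a way that $\rho_p:=ps^2\to\rho\in(0,1)$ and $\sqrt p\,(a-(p-1)s)\to d\in\mathbb R$. Fix $K>0$ and $\rho'\in(\rho,1)$.*

(i) *For $p-2\le q\le p$ and $|z|\le K$, the function $|1-sx-p^{-3/2}z|^qe^{ax}$ is bounded by $Ce^{\rho'x^2/2}$. For each $x$ it tends to $e^{-\rho x^2/2}$, uniformly in $q$ and $z$.*

(ii) *Let $k(x)=|1-sx|^{p-1}\operatorname{sgn}(1-sx)\,e^{ax}$. Then*
$$\sqrt p\,\big(k(x)-e^{-\rho_px^2/2}\big)\to e^{-\rho x^2/2}\big(d\cdot x-\tfrac13\rho^{3/2}x^3\big),$$
*and the left side is bounded in absolute value by $C(1+|x|^3)e^{\rho'x^2/2}$.*

**Proof.** Both limits follow from the Taylor series of $\log(1-y)$. For all real $y$ we have $(1-y)^2\le e^{-2y+y^2}$. With $y=sx+p^{-3/2}z$, the logarithm of the function in (i) is therefore at most
$$(a-qs)x+Kp^{-1/2}+\tfrac12\big(\sqrt{\rho_p}\,|x|+K/p\big)^2 .$$
Since $a-qs\to0$, this gives the bound in (i).

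For (ii), first let $|sx|\le1/2$. Then $|\log k(x)+\rho_px^2/2|\le C(1+|x|^3)/\sqrt p$, and we use (i) together with $|e^y-e^{y'}|\le|y-y'|\max(e^y,e^{y'})$. If $|sx|>1/2$, then $\sqrt p\le2|x|$, and (i) suffices. $\diamond$

## 3 The Linear Minimax Estimator

The gain $G$ is unchanged if we divide $Y$ and $\Theta$ by $\sigma$, or multiply $L$ by a constant. In Sections 3–5 we therefore work with unit noise.

**Theorem 3.1** *Assume* (A). *There are $a,s>0$ with*
$$a^2/p\to r,\qquad \sqrt p\,\big(a-(p-1)s\big)\to r^{3/2}/(1+r), \tag{3.1}$$
*such that the following holds when $L$ is normalized by $\omega(a)=1$. The number $s$ is a supergradient of $\omega$ at $a$. If $\theta^*=a\mathbf e$, $\|\mathbf e\|=1$, attains $\omega(a)$, then $m^*=s\mathbf e$ is linear minimax. With $b=1-as$,*
$$R_L=E|b-sZ|^p=e^{-a^2/2}\Phi,\qquad \Phi:=E\big[|1-sZ|^pe^{aZ}\big]\to(1+r)^{-1/2}. \tag{3.2}$$

**Proof.** For $a>0$ let $s(a)$ minimize the strictly convex function
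$$s\longmapsto E|1-s(a+Z)|^p=e^{-a^2/2}E\big[|1-sZ|^pe^{aZ}\big].$$
The minimizer is continuous in $a$, and the derivative of the function is a negative multiple of $E[Zk(Z)]$. In the situation of Lemma 2.2, dominated convergence gives
$$\sqrt p\,E[Zk(Z)]\to(1+\rho)^{-3/2}\Big(d-\frac{\rho^{3/2}}{1+\rho}\Big).$$
Apply this with $s=(a-d/\sqrt p)/(p-1)$ and values of $d$ on either side of $\rho^{3/2}/(1+\rho)$. We find that $a^2/p\to\rho\in(0,1)$ implies
$$\sqrt p\,\big(a-(p-1)s(a)\big)\to\frac{\rho^{3/2}}{1+\rho},\qquad a\,s(a)\to\rho . \tag{3.3}$$

Put $a_-=\sqrt{pr/2}$ and $a_+=\sqrt{p(1+r)/2}$. By (2.1), $a\omega'(a)/\omega(a)\to r$ uniformly on $[a_-,a_+]$. By (3.3), the function $\log\omega(a)-\int_{a_-}^as(y)\,dy$ has positive right derivative at $a_-$ and negative left derivative at $a_+$. So it has an interior maximum point $a$. There $s(a)\omega(a)$ is a supergradient of $\omega$, and hence $as(a)\to r$. Applying (3.3) along subsequences yields (3.1) with $s=s(a)$.

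By Lemma 2.1 the maximal risk of $m^*$ is $E|b-sZ|^p$. The risk of any $m$ at $\theta^*$ is at least $E|1-\langle m,\mathbf e\rangle(a+Z)|^p$ by Jensen's inequality, and this is at least $E|b-sZ|^p$. The limit of $\Phi$ follows from Lemma 2.2(i). $\diamond$

We keep this normalization and notation. Put
$$J(\theta)=b-L(\theta)+\langle m^*,\theta\rangle .$$
This function is affine, $0\le J\le2b$ on $\Theta$, and $J(\theta^*)=0$. Moreover $b\to1-r$, and (2.1) becomes
$$a\,\omega'(xa)=rx^{r-1}+O(1/p). \tag{3.4}$$

Let $X=\langle\mathbf e,W\rangle$ and $\rho_p=ps^2$, so that $\rho_p\to r$. Denote by $\tilde E$ the expectation under the probability measure with density proportional to $e^{-\rho_pX^2/2}$. Under this measure $\xi=\sqrt{1+\rho_p}\,X$ is standard normal. Set
$$\gamma=\tfrac13\big(r/(1+r)\big)^{3/2}.$$

**Lemma 3.2** *There are numbers $N_p\to1$ such that for each $K$, uniformly over all random variables $\Delta$ with $|\Delta|\le K$,*
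$$\Phi^{-1}E\big[|1-sX-p^{-3/2}\Delta|^pe^{aX}\big]=1-\frac{N_p}{\sqrt p}\tilde E\Delta+\frac1p\tilde E\Big[\gamma\Delta H(\xi)+\frac{\Delta^2}2\Big]+o\Big(\frac1p\Big).$$

**Proof.** By Taylor's formula the integrand equals
$$|1-sX|^pe^{aX}-p^{-1/2}\Delta\,k(X)+\frac{p-1}{2p^2}\,\Delta^2\,|1-sX-p^{-3/2}\Delta'|^{p-2}e^{aX},$$
where $|\Delta'|\le K$. By (3.1) and Lemma 2.2(ii),
$$k(X)=e^{-\rho_pX^2/2}\big(1-p^{-1/2}\gamma H(\xi)\big)+o(p^{-1/2})\quad\text{in }L_1 .$$
By Lemma 2.2(i), the factor following $\Delta^2$ is $e^{-\rho_pX^2/2}+o(1)$ in $L_1$, uniformly in $\Delta'$. The assertion follows with $N_p=(1+\rho_p)^{-1/2}/\Phi$. $\diamond$

Now let $w=w_p$ be unit vectors with $\langle w,\mathbf e\rangle\to\sqrt\tau$, where $0<\tau\le1$. Under $\tilde E$ the variable $\langle w,W\rangle$ is centred normal with variance
$$\nu^2=1-\frac{\rho_p}{1+\rho_p}\langle w,\mathbf e\rangle^2\in[\tfrac12,1].$$
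Its covariance with $X$ is $\langle w,\mathbf e\rangle/(1+\rho_p)$. Put $\zeta=\langle w,W\rangle/\nu$, and let $\chi_p$ be the correlation of $\xi$ and $\zeta$. Then
$$\tilde E[H(\xi)\mid\zeta]=\chi_p^3H(\zeta),\qquad\chi_p\to\chi:=\Big(\frac{\tau}{1+r-r\tau}\Big)^{1/2}. \tag{3.5}$$
Our bounds will be expressed through the continuous increasing function
$$\Gamma(\tau):=3\gamma^2\chi^6=\frac13\Big(\frac r{1+r}\cdot\frac{\tau}{1+r-r\tau}\Big)^3 . \tag{3.6}$$

## 4 Bounds for the Non-Linear Minimax Risk

We begin with the lower bound for $R_N$. It improves on the two-point bound when $\Theta$ is flat at $\theta^*$ in a direction correlated with $\mathbf e$.

**Theorem 4.1** *Assume* (A). *Then $\limsup pG\le\Gamma(1)$. Suppose in addition that there are unit vectors $v=v_p$ and numbers $M_p\to\infty$ with*
$$\theta^*\pm M_pv\in\Theta,\qquad\langle v,\mathbf e\rangle^2\to1-\tau,\quad0<\tau<1 .$$
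*Then $\limsup pG\le\Gamma(\tau)$.*

**Proof.** Fix $M>0$. We use the prior $\theta=\pm\theta^*+cv$, with a fair sign and an independent variable $c$ uniform on $[-M,M]$. It is carried by $\Theta$. Since $J(\theta^*\pm M_pv)\ge0=J(\theta^*)$, we have $L(v)=\langle m^*,v\rangle$. For the first assertion take $v=0$ instead.

The projection $y$ of the observation onto $S=\operatorname{span}(\mathbf e,v)$ is sufficient. So we need only consider estimators $\langle m^*,y\rangle+p^{-3/2}U(y)$. Remove the shift $\pm\theta^*$ by the Cameron–Martin formula. The Bayes risk becomes
$$e^{-a^2/2}\,EF_X\big(sX+p^{-3/2}U(y)\big),\qquad F_x(z)=\tfrac12\big(|1-z|^pe^{ax}+|1+z|^pe^{-ax}\big). \tag{4.1}$$
Here and below $y=cv+W_S$, where $W_S$ is the projection of the noise onto $S$.

The function $F_x$ is convex, and
$$f(u):=\log F_x(\tanh u)=\log\cosh(ax-pu)-p\log\cosh u . \tag{4.2}$$
We have $f''\le p^2$, and $f'$ vanishes at $u_0=ax/(p-1)$. So $F_x$ is minimal at $z_x=\tanh u_0$. This is the familiar two-point Bayes rule, cf. [1], [2]. By (3.1), $|z_x-sx|=O(p^{-3/2})$ uniformly for bounded $x$.

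We claim that, for fixed $\rho'\in(r,1)$,
$$p\,\big(F_x(sx)-F_x(z_x)\big)\le D(x):=C(1+x^6)e^{\rho'x^2/2}. \tag{4.3}$$
By Lemma 2.2(i), $F_x(sx)\le Ce^{\rho'x^2/2}$. If $|sx|>1/2$, then $p\le4x^2$ and (4.3) follows. Otherwise $u_1=\operatorname{artanh}(sx)$ satisfies $|u_1-u_0|\le C(1+|x|^3)p^{-3/2}$, and
$$F_x(sx)-F_x(z_x)\le F_x(sx)\big(f(u_1)-f(u_0)\big)\le\tfrac12F_x(sx)\,p^2(u_1-u_0)^2 .$$
This proves (4.3).

Fix $N>M$. On the event $\{\|y\|\le N\}$ we have $|X|\le N+M$. Hence $|z_X-sX|\le Kp^{-3/2}$ there, with $K$ independent of $p$. Let $\Delta$ be $U(y)$ truncated to $[-K,K]$ on this event, and let $\Delta=0$ elsewhere. By convexity and (4.3),
$$EF_X(sX+p^{-3/2}U)\ge EF_X(sX+p^{-3/2}\Delta)-p^{-1}E[D(X);\|y\|>N].$$
The last expectation tends to zero as $N\to\infty$, uniformly in $p$, because $D(X)$ is integrable and $\|y\|\le M+\|W_S\|$.

Apply Lemma 3.2 to $(X,\Delta)$ and to $(-X,-\Delta)$, and average. The terms of order $p^{-1/2}$ cancel, so
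$$\Phi^{-1}EF_X(sX+p^{-3/2}\Delta)=1+p^{-1}\tilde E\big[\gamma\Delta H(\xi)+\Delta^2/2\big]+o(1/p).$$
Since $\Delta$ is a function of $y$, we may condition on $y$ and complete the square. Letting $p\to\infty$ and then $N\to\infty$, we obtain
$$\limsup pG\le\frac{\gamma^2}2\limsup\tilde E\Big[\big(\tilde E[H(\xi)\mid y]\big)^2\Big]. \tag{4.4}$$
The right side is at most $3\gamma^2=\Gamma(1)$. This is the first assertion.

For the second, let $w$ be the normalization of $\mathbf e-\langle\mathbf e,v\rangle v$. Then $\langle w,\mathbf e\rangle\to\sqrt\tau$. Observing $y$ amounts to observing $\zeta$ and $c+V$, where $V=\langle v,W\rangle$. Put $\Psi=H(\xi)-\chi_p^3H(\zeta)$ and $I_u=\{|V-u|\le M\}$. Let $\tilde E_\zeta$ and $\tilde P_\zeta$ denote conditioning on $\zeta$. By (3.5) we have $\tilde E_\zeta\Psi=0$, and Bayes' formula gives
$$\tilde E\Big[\big(\tilde E[H(\xi)\mid y]\big)^2\Big]=6\chi_p^6+\frac1{2M}\,\tilde E\int_{\mathbb R}\frac{(\tilde E_\zeta[\Psi;I_u])^2}{\tilde P_\zeta(I_u)}\,du .$$
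By the Cauchy–Schwarz inequality the integrand is at most $\tilde E_\zeta[\Psi^2;I_u]$. Its numerator is a squared covariance, so it is also at most $\tilde E_\zeta[\Psi^2]\,\tilde P_\zeta(I_u^c)$. Use the first bound for $|u|>M$ and the second for $|u|\le M$. Each of the sets
$$\{u:|u|>M,\ |V-u|\le M\},\qquad\{u:|u|\le M,\ |V-u|>M\}$$
has length at most $|V|$. Therefore the last term is at most $(\tilde E\Psi^4\,\tilde EV^2)^{1/2}/M\le C/M$, with $C$ independent of $M$. Insert this in (4.4) and let $M\to\infty$. $\diamond$

Next we construct a non-linear estimator. In the spirit of [11], it is a small correction of the linear one. The correction depends on a second linear statistic, whose mean must be controlled from one side only.

**Theorem 4.2** *Assume* (A), *and let $0<\tau\le1$. Suppose that there are unit vectors $w=w_p$ with $\liminf\langle w,\mathbf e\rangle\ge\sqrt\tau$ such that, for every $K>0$,*
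$$\sup\{\langle w,\theta-\theta^*\rangle:\theta\in\Theta,\ J(\theta)\le Kp^{-3/2}\}=O(p^{-1/4}). \tag{4.5}$$
*Then $\liminf pG\ge\Gamma(\tau)$.*

**Proof.** Since $\Gamma$ is increasing, we may pass to subsequences and assume $\langle w,\mathbf e\rangle\to\sqrt\tau$. Fix $n>0$, let $[x]$ be $x$ truncated to $[-n,n]$, and define
$$u(x)=[x]^3-c_n[x],\qquad c_n=\frac{E(Z[Z]^3)}{E(Z[Z])}\in(0,n^2).$$
The function $u$ is odd and bounded, and $E(Zu(Z))=0$. Also $u(Z)\to H(Z)$ in $L_2$ as $n\to\infty$.

The smooth function $\bar u(t)=Eu(t+Z)$ is odd and has $\bar u'(0)=0$. Hence $|\bar u(t)|\le C|t|^3$. On $(0,\infty)$, $u$ changes sign only at $x_0=\sqrt{c_n}$, from negative to positive. For $t>0$ the function $\sinh(tx)/x$ is increasing in $x>0$, so
$$\bar u(t)=2e^{-t^2/2}\int_0^\infty xu(x)\Big(\frac{\sinh tx}x-\frac{\sinh tx_0}{x_0}\Big)\phi(x)\,dx>0 .$$
As $\bar u(+\infty)=n^3-c_nn>0$, it follows that
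$$\inf_{t\ge\eta}\bar u(t)>0\qquad\text{for every }\eta>0. \tag{4.6}$$

With $\lambda=\gamma\chi^3$, our estimator is
$$T=\langle m^*,Y\rangle-p^{-3/2}\lambda\,u\big(\langle w,Y\rangle/\nu\big). \tag{4.7}$$
Its risk $R(\theta,T)$ is even in $\theta$, and $J(\theta)+J(-\theta)=2b$. So we may assume $J(\theta)\le b$. Put $j=p^{3/2}J(\theta)$ and $t=\langle w,\theta-\theta^*\rangle/\nu$. Shifting the noise by $-\theta^*$ gives
$$R(\theta,T)=e^{-a^2/2}E\big[|1-sX-p^{-3/2}\Delta|^pe^{aX}\big],\qquad\Delta=j-\lambda u(t+\zeta). \tag{4.8}$$

Let $K=2\lambda\|u\|_\infty+2$, and first suppose $j\ge K$. Then $0\le b-J(\theta)\le b-Kp^{-3/2}$. By Minkowski's inequality and Lemma 3.2 with $\Delta\equiv K$,
$$\begin{aligned}R(\theta,T)^{1/p}&\le\big(E|b-Kp^{-3/2}-sZ|^p\big)^{1/p}+\lambda\|u\|_\infty p^{-3/2}\\&=R_L^{1/p}\big(1-(K+o(1))p^{-3/2}\big)+\lambda\|u\|_\infty p^{-3/2}.\end{aligned}$$
By (3.2), $R_L^{1/p}\to e^{-r/2}>1/2$. So the right side is at most $R_L^{1/p}(1-p^{-3/2})$, and $R(\theta,T)\le R_Le^{-1/\sqrt p}$. This is more than we need.

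Now suppose $j\le K$. By (4.5), $t\le Cp^{-1/4}$, and thus $\sqrt p\,\max(\bar u(t),0)=O(p^{-1/4})$. Write $t^-=\max(-t,0)$. Lemma 3.2 and (4.8) give, uniformly in these $\theta$,
$$p\Big(\frac{R(\theta,T)}{R_L}-1\Big)\le-N_p\sqrt p\,\big(j+\lambda\bar u(t^-)\big)+\tilde E\Big[\gamma\Delta H(\xi)+\frac{\Delta^2}2\Big]+o(1).$$
The first term is non-positive and the second is bounded.

Take any sequence of such parameters. Along a subsequence on which $j+t^-$ stays away from zero, the first term tends to $-\infty$ by (4.6). Along a subsequence on which $j+t^-\to0$, we have $t\to0$, and by (3.5) the second term tends to $\lambda^2E[u(Z)^2/2-u(Z)H(Z)]$. Consequently
$$\liminf pG\ge\lambda^2E\big[u(Z)H(Z)-u(Z)^2/2\big].$$
As $n\to\infty$, the right side tends to $3\lambda^2=\Gamma(\tau)$. $\diamond$

## 5 Linear versus Non-Linear Estimators

We now show that a vector $w$ as in Theorem 4.2 always exists under (A). It is the normalized difference of the optimal weight functions for two neighbouring radii. Define
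$$\Gamma_-=\Gamma\Big(\frac{1-r}{2-r}\Big)=\frac13\Big(\frac{r(1-r)}{2(1+r)}\Big)^3,\qquad\Gamma_+=\Gamma(1)=\frac13\Big(\frac r{1+r}\Big)^3 .$$

**Theorem 5.1** *Let $\Theta$ be closed, convex and symmetric, and assume* (A). *Then*
$$\Gamma_-\le\liminf p\Big(1-\frac{R_N}{R_L}\Big)\le\limsup p\Big(1-\frac{R_N}{R_L}\Big)\le\Gamma_+ .$$

**Proof.** The last inequality is contained in Theorem 4.1. For the first, put $\delta=p^{-3/4}$ and $a_1=(1+\delta)a$. Let $s_1$ be a supergradient of $\omega$ at $a_1$, and let $\theta_1$ attain $\omega(a_1)$. Set
$$m_1=\frac{s_1}{a_1}\theta_1,\qquad b_1=\omega(a_1)-s_1a_1,\qquad J_1(\theta)=b_1-L(\theta)+\langle m_1,\theta\rangle . \tag{5.1}$$
By Lemma 2.1, $J_1\ge0$ on $\Theta$ and $J_1(\theta_1)=0$. Since $1/p=o(\delta)$, (3.4) gives
$$s-s_1\sim r(1-r)\frac\delta a,\qquad\alpha:=s-\frac{s_1}{1+\delta}\sim r(2-r)\frac\delta a . \tag{5.2}$$

Let $g=m^*-m_1$. Then $\|g\|\ge\langle g,\mathbf e\rangle\ge s-s_1>0$, and
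$$\langle g,\theta-\theta^*\rangle=J(\theta)-J_1(\theta)+J_1(\theta^*). \tag{5.3}$$
In particular, $\langle g,\theta_1-\theta^*\rangle\ge J_1(\theta^*)$. Take the scalar product of $g$ with the identity $g=\alpha\mathbf e-(s_1/a_1)(\theta_1-\theta^*)$. This yields
$$\|g\|^2+\frac{s_1}{a_1}J_1(\theta^*)\le\alpha\langle g,\mathbf e\rangle . \tag{5.4}$$

Put $w=g/\|g\|$. By (5.4) and (5.2),
$$\langle w,\mathbf e\rangle^2\ge\frac{\langle g,\mathbf e\rangle}{\alpha}\ge\frac{s-s_1}\alpha\to\frac{1-r}{2-r}.$$
Inequality (5.4) also gives $J_1(\theta^*)/\|g\|\le\alpha a_1/s_1=O(a\delta)$. If $J(\theta)\le Kp^{-3/2}$, it follows from (5.3) that
$$\langle w,\theta-\theta^*\rangle\le\frac{Kp^{-3/2}}{s-s_1}+O(a\delta)=O(p^{-1/4}).$$
So Theorem 4.2 applies with $\tau=(1-r)/(2-r)$. $\diamond$

**Remark 2.** Suppose that $\omega$ is only regularly varying at zero with index $r\in(0,1)$. Then the theorem gives
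$$\Gamma_-\le\liminf_{p\to\infty}\,\liminf_{\sigma\to0}\,pG\le\limsup_{p\to\infty}\,\limsup_{\sigma\to0}\,pG\le\Gamma_+ .$$
Indeed, choose $\sigma_p\le\bar\sigma_p$ as in Remark 1 such that $pG$ is within $1/p$ of the inner limit in question.

## 6 Examples

The first two examples show that neither constant in Theorem 5.1 can be improved, for any $r$.

**Example 1.** Let $\Theta=\{\theta\in\mathcal D:Q(\theta)\le1\}$ be a closed ellipsoid, where $Q$ is a non-negative quadratic form on a subspace $\mathcal D\subset L_2$.

**Theorem 6.1** *For an ellipsoid, Condition* (A) *implies $pG\to\Gamma_+$.*

**Proof.** We use the normalization of Section 3, with $Q$ rescaled accordingly. By Lemma 2.1 and homogeneity, $|L-\langle m^*,\cdot\rangle|\le b\sqrt Q$ on $\mathcal D$. Evaluate this at $(\theta+\theta^*)/2$, where $\theta\in\Theta$. The parallelogram law gives
$$b-\tfrac12J(\theta)\le b\sqrt{1-\tfrac14Q(\theta-\theta^*)}\le b-\tfrac b8Q(\theta-\theta^*).$$
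So $Q(\theta-\theta^*)\le4J(\theta)/b$.

Fix $\Lambda>1$, and define $m_1,b_1$ by (5.1), now with $a_1=\Lambda a$. Then $s_1/s\to\Lambda^{r-1}$ and $b_1=O(1)$. Lemma 2.1 gives $|L-\langle m_1,\cdot\rangle|\le b_1\sqrt Q$. Hence $g=m^*-m_1$ satisfies
$$\langle g,\theta-\theta^*\rangle\le(b+b_1)\sqrt{Q(\theta-\theta^*)}\le C\sqrt{J(\theta)}.$$
Since $\|g\|\ge s-s_1$, which is of exact order $p^{-1/2}$, the vector $w=g/\|g\|$ satisfies (4.5). Furthermore,
$$\langle w,\mathbf e\rangle\ge\frac{s-s_1}{s+s_1}\to\frac{1-\Lambda^{r-1}}{1+\Lambda^{r-1}} .$$
Apply Theorem 4.2 and let $\Lambda\to\infty$. This gives $\liminf pG\ge\Gamma_+$, and Theorem 5.1 gives the reverse bound. $\diamond$

Every exponent occurs. Identify $L_2[0,1]$ isometrically with $L_2(0,\infty)$, and for $k>1/2$ take
$$Q(\theta)=\int_0^\infty y^{2k}\theta(y)^2\,dy,\qquad L(\theta)=\int_0^\infty\theta(y)\,dy . \tag{6.1}$$
Up to constants and a cosine transform, this is the problem of estimating $f(0)$ for even functions $f$ in a Sobolev ball on the line. The modulus is finite by the Cauchy–Schwarz inequality. The map $\theta\mapsto\mu^{k+1/2}\theta(\mu\,\cdot)$ preserves $Q$, multiplies the norm by $\mu^k$, and multiplies $L$ by $\mu^{k-1/2}$. Hence $\omega(\varepsilon)=A\varepsilon^r$ for all $\varepsilon>0$, with $r=1-1/(2k)$.

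**Example 2.** For $\beta>0$ let
$$\Theta_\beta=\{\theta:\ |\theta(t)-x|\le t^\beta\text{ a.e. for some }|x|\le1\},\qquad L(\theta)=x .$$
For $\beta\le1$ consider also the Hölder ball
$$\mathcal H_\beta=\{\theta:\ |\theta(0)|\le1,\ |\theta(t)-\theta(t')|\le|t-t'|^\beta\}\subset\Theta_\beta .$$
In both classes the element of least norm with $L(\theta)=h^\beta$, $0<h\le1$, is $\theta_h(t)=(h^\beta-t^\beta)_+$. We have
$$\int\theta_h=\frac{\beta}{\beta+1}h^{\beta+1},\qquad\|\theta_h\|^2=\frac{2\beta^2}{(\beta+1)(2\beta+1)}h^{2\beta+1}. \tag{6.2}$$
Thus $\omega(\varepsilon)=\min(A\varepsilon^r,1)$ with $r=2\beta/(2\beta+1)$, which again covers all of $(0,1)$.

**Theorem 6.2** *Let $p\to\infty$ and $\sigma\sqrt p\to0$. Then $pG\to\Gamma_-$ for $\Theta_\beta$, $\beta>0$, and for $\mathcal H_\beta$, $0<\beta\le1$.*

**Proof.** By Theorem 5.1 it suffices to show $\limsup pG\le\Gamma_-$. In the original units $\theta^*=\theta_h$, where $\|\theta_h\|=a\sigma\to0$, so that $h\to0$.

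Fix $\eta>0$. Let $\psi$ equal $1$ on $[0,(1+\eta)h]$, vanish beyond $(1+2\eta)h$, and be linear in between. Put $c_0=(1+\eta)^\beta-1$. We claim that $\theta_h\pm c_0h^\beta\psi$ belongs to the class.

The bound on the initial value holds for small $h$. For the other conditions we may rescale to $h=1$. Increments within $[0,1+\eta]$ are not affected by $\psi$. The increment between $0$ and $t>1+\eta$ is at most $1+c_0\le t^\beta$ in absolute value. This settles $\Theta_\beta$.

For $\mathcal H_\beta$ two cases remain. If $1\le t<t'$, the absolute increment is at most
$$c_0\min\big(1,(t'-t)/\eta\big)\le(t'-t)^\beta,$$
since $c_0\le\eta^\beta$. If $t<1$ and $t'>1+\eta$, it is at most
$$(1-t)^\beta+c_0\le(1+\eta-t)^\beta\le(t'-t)^\beta,$$
by concavity. The claim is proved.

Since $0\le\theta_h\le h^\beta\psi$, Theorem 4.1 applies with $v=\psi/\|\psi\|$ and $M_p=c_0a$. The number $\langle v,\mathbf e\rangle^2$ does not depend on $p$. By (6.2), as $\eta\to0$ it tends to
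$$\frac{2\beta+1}{2\beta+2}=1-\frac{1-r}{2-r}.$$
The continuity of $\Gamma$ completes the proof. $\diamond$

**Remark 3.** Theorem 6.2 cannot be obtained from one-dimensional subproblems. Let $R_1$ be the supremum of the minimax risks of all segments in the class. Each such segment is a translate of a segment $[-\theta,\theta]$ with $|L(\theta)|\le A\|\theta\|^r$. Rescale $L$ in (6.1) so that the ellipsoid has modulus $A\varepsilon^r$. This ellipsoid contains a segment of the same length on which $L$ varies at least as much. By the proof of Theorem 3.1 it also has the same $R_L$ for large $p$. Hence Theorem 6.1 gives $\liminf p(1-R_1/R_L)\ge\Gamma_+$. The two-point prior in Theorem 4.1 gives the reverse bound. So segments overstate the gain asymptotically by the factor $\Gamma_+/\Gamma_-=(2/(1-r))^3$.

**Example 3.** In Example 4 of [6] the noise level is one, and $\theta(t)=x+t\varrho(t)$ with $|x|\le B$, $|\varrho|\le B$, $B^2\ge18$. After division by $B$ this is $\Theta_1$ with $\sigma=1/B$ and $r=2/3$. Theorem 6.2 and Remark 3 show that, as $p\to\infty$ and $B^2/p\to\infty$,
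$$\frac{R_N}{R_L}=1-\frac{1+o(1)}{10125\,p},\qquad\frac{R_1}{R_L}=1-\frac{216+o(1)}{10125\,p}.$$

These limits make no assertion about $p=4$. For that case the two-point prior gives an explicit bound, which we do not claim to be sharp. Formulas (4.1) and (4.2), together with $\cosh u\le e^{u^2/2}$, show that for unit noise and any $\theta\in\Theta$ with $\|\theta\|=a$,
$$R_N\ge|L(\theta)|^pe^{-a^2/2}E\cosh^{1-p}\Big(\frac{aZ}{p-1}\Big)\ge\frac{|L(\theta)|^pe^{-a^2/2}}{\sqrt{1+a^2/(p-1)}} .$$
In the units of [6], $\omega(\varepsilon)=(3B\varepsilon^2)^{1/3}$ for $\varepsilon^2\le B^2/3$. Taking $p=4$ and $a^2=9/4$ we get
$$R_N\ge(3B)^{4/3}(9/4)^{4/3}e^{-9/8}(7/4)^{-1/2}>0.7235\,(3B)^{4/3}.$$
Next apply Lemma 2.1 at $\varepsilon^2=1.4^3$. The resulting linear estimator has maximal bias $\omega(\varepsilon)/3$ and variance $q\,\omega(\varepsilon)^2$, where $q=4/(9\cdot1.4^3)$. Hence
$$R_L\le(3B)^{4/3}\,1.4^4\Big(\frac1{81}+\frac{2q}3+3q^2\Big)<0.7646\,(3B)^{4/3}.$$
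Thus $R_N>0.946\,R_L$. For $B^2\ge18$, no estimator lowers the linear minimax quartic risk of this problem by as much as $5.4\%$.

## 7 Summary

For closed, convex, symmetric parameter sets satisfying Condition (A), non-linear estimators save a fraction of exact order $1/p$ of the linear minimax risk as $p\to\infty$. The coefficient lies between $\Gamma_-$ and $\Gamma_+$ (Theorem 5.1). It is not determined by the modulus of continuity, although the linear risk is. Ellipsoids allow the largest gain (Theorem 6.1). Trend classes and Hölder balls of order at most one are flat at the least favourable function and allow the smallest (Theorem 6.2). In both cases $R_N$ is determined up to a factor $1+o(1/p)$, and the truncated cubic corrections (4.7) come arbitrarily close to the optimal coefficient.
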